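\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{2mm}{2mm}\par\medskip}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Property testing of antimatroids requires $2^{\Omega(\sqrt n)}$ queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Antimatroids are the set systems generated by monotone linkage functions. We
ask how many membership queries are needed to check, approximately, that a set
system on $n$ elements is an antimatroid. Our main result is that, for some
constant $\varepsilon_0>0$, it takes $2^{\Omega(\sqrt n)}$ queries to
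distinguish antimatroids from set systems that differ from every interval
greedoid in at least $\varepsilon_02^n$ sets. The bound holds for adaptive
randomized algorithms with two-sided error, even if they may also evaluate a
linkage function generating the system. A standard learning argument gives an
upper bound of $2^{O(\sqrt n\log n)}$ for every constant distance. For all
sufficiently small constant distances, this determines the complexity of
testing antimatroids, truncated antimatroids, convex geometries and interval
greedoids up to a logarithmic factor in the exponent.\newline

\textbf{keywords:}\textit{\ antimatroid, convex geometry, interval greedoid,
monotone linkage function, property testing.}
\end{abstract}

\section{Introduction}

Throughout the paper $E$ is a set of $n$ elements. We identify a \textit{set
system} on $E$ with its family $\F\subseteq 2^E$ of \textit{feasible} sets.
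Braces around single elements are omitted, and $[m]=\{1,\dots,m\}$. The
\textit{continuations} of a feasible set $X$ form the set
$\Gamma(X)=\{a\in E-X:X\cup a\in\F\}$. A system is \textit{accessible} if
$\emptyset\in\F$ and every non-empty feasible set remains feasible after the
removal of a suitable element.

\begin{definition}
An antimatroid is an accessible set system closed under union. A truncated
antimatroid consists of the feasible sets of size at most $t$ of an
antimatroid, for some $t\ge0$. A convex geometry consists of the complements
of the feasible sets of an antimatroid in which $E$ is feasible.
\end{definition}

\begin{definition}
An accessible set system $\F$ is an interval greedoid if

$(G1)$ whenever $X,Y\in\F$ and $|Y|>|X|$, the set $Y$ meets $\Gamma(X)$;

$(G2)$ whenever $X\subseteq Y\subseteq Z$ are feasible,
$\Gamma(X)\cap\Gamma(Z)\subseteq\Gamma(Y)$.
\end{definition}

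Antimatroids, their truncations, and matroids are interval greedoids
\cite{BZ,KLS}.

A \textit{linkage function} is a map $\pi:E\times2^E\to\mathbf{R}$. It is
\textit{monotone} if $\pi(a,X)\ge\pi(a,Y)$ for $X\subseteq Y$. When $\pi$ takes
values in $\{0,1\}$, we say that $a$ is \textit{available at} $X$ if
$\pi(a,X)=0$. Such a function, monotone or not, generates a set system. For
$X\subseteq E$ put
\begin{equation}
X^0=\emptyset,\qquad X^{t+1}=X^t\cup\{a\in X: a\text{ is available at }X^t\},
\label{stages}
\end{equation}
and let $\F(\pi)=\{X:X^n=X\}$. The following is a form of a known description
of antimatroids.

\begin{proposition}
\label{gen}\cite{KL03} The antimatroids are exactly the systems $\F(\pi)$ with
$\pi$ monotone.
\end{proposition}

Indeed, for monotone $\pi$ a set lies in $\F(\pi)$ if and only if it can be
ordered so that each element is available at the set of its predecessors. This
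gives accessibility and closure under union. Conversely, an antimatroid is
generated by making $a$ available at the supersets of the feasible sets of
which it is a continuation.

Antimatroids mark the limit of several results on linkage functions. Boyd and
Faigle \cite{BF} proved that the greedy algorithm solves all minimax nesting
problems precisely on truncated antimatroids. Levit and Kempner \cite{LK}
established a duality between monotone linkage functions and quasi-concave set
functions on truncated antimatroids, given by
$F(X)=\min_{a\in\Gamma(X)}\pi(a,X)$. They also showed that it fails on every
other accessible system whose feasible sets of non-maximum size all have
continuations. They proposed convex geometries and interval greedoids for
further study; see also \cite{KL08}.

It is therefore natural to ask whether one can check that a set system, given
by a membership oracle, belongs to one of these classes. An exact check takes
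$\Omega(2^n)$ queries, since the removal of one set from $2^E$ can destroy the
structure. We consider the approximate version, in the sense of property
testing \cite{GGR}.

\begin{definition}
The distance between set systems $\F$ and $\G$ is $|\F\triangle\G|/2^n$. A
system is $\varepsilon$-far from a class $\mathcal C$ if its distance from each
member of $\mathcal C$ is at least $\varepsilon$. An $\varepsilon$-tester for
$\mathcal C$ is a randomized algorithm that asks membership queries, accepts
every member of $\mathcal C$ with probability at least $2/3$, and rejects every
system $\varepsilon$-far from $\mathcal C$ with probability at least $2/3$.
\end{definition}

A tester may be \textit{adaptive}, i.e., its queries may depend on earlier
answers.

Upward closed families can be tested with $O(n/\varepsilon)$ queries
\cite{GGLRS}. Chen, De, Li, Nadimpalli and Servedio \cite{CDLNS} studied
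union-closed and intersecting families. For non-adaptive testers they proved
the lower bounds $n^{\Omega(\log(1/\varepsilon))}$ and $2^{\Omega(n^{1/4})}$,
respectively, when $\varepsilon$ is a small constant. The first of these is
polynomial in $n$. For real-valued set functions, Palit and Yoshida \cite{PY}
recently proved that testing submodularity requires $2^{\Omega(\sqrt n)}$
adaptive queries. We know of no earlier bounds for the classes defined above.

One might expect antimatroids to be as easy to test as monotonicity. The
largest feasible subset of any set can be found greedily with $O(n^2)$
queries, and its continuations give a generating linkage function, whose
monotonicity can then be tested. In this work we show that no such approach
succeeds. Up to a logarithmic factor in the exponent, testing an antimatroid
is as hard as learning it from random samples.

Our construction uses random clauses of width about $\sqrt n$, which go back to
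Talagrand \cite{Tal} and were applied to testing in \cite{BB,CDLNS}, and the
tribes of Ben-Or and Linial \cite{BL}. With them we hide a circular dependence
among the elements.

\section{Main results}

The following theorem gives the lower bound. By Proposition \ref{gen}, the
algorithm in it is only required to accept antimatroids.

\begin{theorem}
\label{main}There are constants $\varepsilon_0,c>0$ with the following property
for all sufficiently large $n$. Let a randomized adaptive algorithm query the
values of a function $\pi:E\times2^E\to\{0,1\}$ and membership in $\F(\pi)$.
Suppose that with probability at least $2/3$

$(i)$ it accepts, whenever $\pi$ is monotone and $E\in\F(\pi)$;

$(ii)$ it rejects, whenever $\F(\pi)$ is $\varepsilon_0$-far from the class of
interval greedoids.

\noindent Then it makes at least $2^{c\sqrt n}$ queries in the worst case.
\end{theorem}

The idea is as follows. A special element $x$ waits until each of many random
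\textit{clauses} has been met. The elements of certain other random sets,
called \textit{locks}, sometimes wait for $x$. If clauses and locks are
independent, these rules define an antimatroid in which deadlock is uncommon.
If the clauses are planted inside the locks, then an active lock and $x$ wait
for each other. In this case we release $x$ anyway, in violation of
monotonicity. We show that the violation is hard to find and expensive to
repair.

We first fix the parameters. For a positive integer $s$ put
\[
w=128s,\quad d=4s,\quad k=29s,\quad \theta=61.5s,\quad m=1000w^2,\quad
\ell=\lceil\log_2w\rceil,
\]
\[
\alpha=m\Bigl(\frac14-\frac1w\Bigr),\qquad
\beta=m\Bigl(\frac12-\frac1w\Bigr),\qquad \gamma=e^{-s/300}.
\]
Take the largest $s$ with $2m+w\ell+2\le n$, so that $s=\Theta(\sqrt n)$. We
always assume that $s$ is sufficiently large. All implied constants are
absolute.

Let $\lambda_0$ and $\lambda$ be the probabilities that a binomial variable
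$\mathrm{Bin}(w,1/4)$ is equal to $k$ and is at most $k$, respectively. Then
\begin{equation}
\frac{e^{-3s/8}}{w+1}\le\lambda_0\le\lambda\le\min\{9\lambda_0,\ e^{-3s/16}\}.
\label{lambda}
\end{equation}
To see this, let $\kappa$ be the relative entropy of $29/128$ with respect to
$1/4$. It lies between $\frac83(3/128)^2$ and $\frac{16}3(3/128)^2$, and the
standard estimates give $\lambda_0\ge e^{-w\kappa}/(w+1)$ and
$\lambda\le e^{-w\kappa}$. Each step down from $k$ multiplies the binomial
probability by at most $3k/(w-k)=87/99$, whence $\lambda\le9\lambda_0$.

Put $M=\lfloor2^d\lambda\rfloor$ and $N=\lfloor1/(1000\lambda)\rfloor$. By
(\ref{lambda}),
\begin{equation}
N\lambda_0=\Omega(1),\qquad NM=\Omega(2^d),  \label{mass}
\end{equation}
\begin{equation}
M(1-\theta/w)^d\le\lambda(1+5/128)^{4s}\le e^{-s/32}.  \label{needle}
\end{equation}

\begin{definition}
A group consists of a lock, which is an injection $W:[w]\to[m]$, and $M$
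clauses $D_1,\dots,D_M$, which are $d$-subsets of $[m]$. The image of the lock
is also denoted by $W$. The lock is active on $A\subseteq[m]$ if
$|A\cap W|\le k$. There are two kinds of random groups, and in both $W$ is
uniformly distributed.

In a free group the clauses are uniform, and independent of each other and of
$W$. It vetoes a set $B\subseteq[m]$ if $B$ is disjoint from one of its clauses.

In a planted group the clauses are, given $W$, independent uniform $d$-subsets
of $W$. It vetoes $B$ if $B$ is disjoint from one of its clauses and, in
addition, $|B\cap W|\ge\theta$.
\end{definition}

Note that a single clause is a uniform $d$-subset of $[m]$ in both kinds of
groups.

Choose in $E$ distinct elements $x,z,y_1,\dots,y_m,e_1,\dots,e_m$, and, among
the remaining elements, disjoint sets $T_1,\dots,T_w$ of size $\ell$. We call
$e_i$ the \textit{key} of $y_i$. For $P\subseteq E$ write
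\[
A(P)=\{i:e_i\in P\text{ and }y_i\in P\},\qquad B(P)=\{i:y_i\in P\}.
\]
Given $N$ groups with locks $W_1,\dots,W_N$, define $\pi$ by three rules.

\smallskip
$(R1)$ The elements other than $x,y_1,\dots,y_m$ are always available. If
$z\in P$, then all elements are available at $P$.

$(R2)$ If $z\notin P$, then $x$ is available at $P$ exactly when
$|B(P)|\ge\beta$ and no group vetoes $B(P)$.

$(R3)$ Let $z\notin P$. If $e_i\in P$ or $x\in P$, then $y_i$ is available at
$P$. Otherwise $y_i$ is available exactly when $|A(P)|\ge\alpha$ and the
following holds: whenever $i=W_j(r)$ for a lock $W_j$ active on $A(P)$, the set
$P$ includes some $T_{r'}$ with $r'\ne r$.

\smallskip
Let $\pi^+$ be obtained from $N$ independent free groups, and $\pi^-$ from $N$
independent planted groups. In both cases every set containing $z$ is feasible.
A lock that is inactive on a set is inactive on its supersets, and a free group
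that does not veto a set does not veto its supersets. Hence $\pi^+$ is always
monotone.

We begin with some estimates for one group.

\begin{lemma}
\label{est}Fix $A,B\subseteq[m]$ with $|A|\ge\alpha$ and $|B|\ge\beta$. For a
random group of either kind the following statements hold.

$(i)$ $\Pr[W\text{ is active on }A]\le8\lambda$ and
$\sum_l\Pr[B\cap D_l=\emptyset]\le2\lambda$.

$(ii)$ Given $W$, the group vetoes $B$ with probability at most $\gamma$.

$(iii)$ Given one clause $D_l$, the lock is active on $A$ with probability at
most $\gamma$.

$(iv)$ Given one clause $D_l$, with probability at least $1-\gamma$ the set $B$
meets all the other clauses and, if the group is planted, $|B\cap W|\ge\theta$.
\end{lemma}

\begin{proof}
A sequence of $w$ independent uniform elements of $[m]$ is injective with
probability at least $1-w^2/m\ge1/2$. So the first probability in $(i)$ is at
most
\[
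2\Pr[\mathrm{Bin}(w,1/4-1/w)\le k]\le2\Bigl(1+\frac4{3w}\Bigr)^w\lambda\le8\lambda.
\]
The sum in $(i)$ is at most $M(1/2+1/w)^d\le2\lambda$. Since
$8\lambda\le\gamma$, the other statements for a free group follow by
independence.

Let the group be planted. If $|B\cap W|\ge\theta$, then, given $W$, each clause
is disjoint from $B$ with probability at most $(1-\theta/w)^d$. Thus
(\ref{needle}) gives $(ii)$.

Given $D_l$, the set $W-D_l$ is a uniform $124s$-subset of $[m]-D_l$. At the
cost of a factor $2$ in the probabilities, we may again replace it by $124s$
independent uniform elements of $[m]$. The expected numbers of these elements
in $A$ and in $B$ are at least $31s-1$ and $62s-1$. By Hoeffding's inequality,
each of the events $|A\cap W|\le k$ and $|B\cap W|<\theta$ has conditional
probability at most
\[
2\exp\Bigl(-\frac{2(s/2-1)^2}{124s}\Bigr)\le\frac\gamma2.
\]
This proves $(iii)$. By (\ref{needle}), the conditional probability that
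$|B\cap W|\ge\theta$ and another clause is disjoint from $B$ is at most
$e^{-s/32}\le\gamma/2$. This proves $(iv)$.
\end{proof}

An algorithm can find many locks and many clauses. However, it is unlikely to
find two objects from one group, and a single object does not reveal the kind
of its group.

\begin{lemma}
\label{hide}If an algorithm makes at most $q$ queries, then its probabilities of
accepting $\pi^+$ and $\pi^-$ differ by at most $4n^2q^2\gamma$.
\end{lemma}

\begin{proof}
We describe access to a group by \textit{probes}. A lock probe is a set $A$ with
$|A|\ge\alpha$; it returns the injection $W$ if $W$ is active on $A$, and
``no'' otherwise. A clause probe is a set $B$ with $|B|\ge\beta$; it tells
whether the group vetoes $B$. At most two probes to each group determine which
elements are available at a given set. By (\ref{stages}), the algorithm can be
simulated with at most $Q=2nq$ probes to each group.

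Change the groups from free to planted one at a time. Since $N\lambda\le1/1000$,
it suffices to show that one change alters the acceptance probability by at
most $72Q^2\lambda\gamma$. Fix the other groups and the random choices of the
algorithm. What remains is a deterministic procedure that makes at most $Q$
probes to one group and has an output $o\in\{0,1\}$.

Consider the following auxiliary runs of this procedure. In the run $\rho_*$
all answers are ``no''. In $\rho_0$ the lock probes are answered correctly and
the clause probes are answered ``no''. In $\rho_l$, $1\le l\le M$, the lock
probes are answered ``no'', and a clause probe $B$ is answered ``yes'' exactly
when $B\cap D_l=\emptyset$. Let $o_*,o_0,\dots,o_M$ be the outputs, and put
\[
\tilde o=o_*+\sum_{l=0}^M(o_l-o_*).
\]
The run $\rho_*$ is fixed, $\rho_0$ depends only on $W$, and $\rho_l$ only on
$D_l$. Therefore $\Ex\tilde o$ is the same for both kinds of groups.

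Say that the lock is \textit{found} if it is active on a lock probe of
$\rho_*$, and that a clause is \textit{found} if it is disjoint from a clause
probe of $\rho_*$. An object that is not found contributes zero to the sum
above. A found lock is \textit{bad} if the group vetoes a clause probe of
$\rho_0$. A found clause $D_l$ is \textit{bad} if, among the probes of $\rho_*$
and $\rho_l$, there is a lock probe on which $W$ is active or a clause probe
for which the event in Lemma \ref{est}$(iv)$ fails.

Let $f$ objects be found and $b$ objects be bad. We claim that
$|o-\tilde o|\le3b$. If $f=0$, the true run is $\rho_*$ and $o=\tilde o$. If
$f=1$, then $\tilde o$ is the output of the auxiliary run of the found object,
and this is the true run unless the object is bad. If $f\ge2$, every found
clause is bad, so $|o-\tilde o|\le f+1\le3(f-1)\le3b$.

Once an object is given, its auxiliary run is fixed, and it is determined
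whether the object is found. Hence Lemma \ref{est} yields, for both kinds,
\[
\Ex b\le(8Q\lambda)(Q\gamma)+(2Q\lambda)(2Q\gamma)=12Q^2\lambda\gamma.
\]
Thus both values of $\Ex o$ are within $36Q^2\lambda\gamma$ of the common value
$\Ex\tilde o$.
\end{proof}

It remains to show that the planted system cannot be repaired. A repair could
give up the sets in which a deadlock occurs, release many elements of a lock
before $x$, or release $x$ while most of the lock is still unexamined. We show
that each possibility is expensive.

\begin{lemma}
\label{far}There is a constant $\varepsilon_0>0$ such that, with probability at
least $0.9$, the system $\F=\F(\pi^-)$ is $\varepsilon_0$-far from the class of
interval greedoids.
\end{lemma}

\begin{proof}
Let $\G$ be an interval greedoid at distance $\varepsilon$ from $\F$; it may
depend on the groups. In this proof $\Gamma$ refers to $\G$.

Call $(Z,a)$ a \textit{barrier} if $Z\in\F$ and $Z\cup a\notin\F$. Then
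$z\notin Z\cup a$, and both $Z\cup z$ and $Z\cup\{a,z\}$ belong to $\F$. Say
that $\G$ \textit{crosses} the barrier if $a\in\Gamma(P)$ for some $P\in\G$ with
$P\subseteq Z$. In that case at least one of the four sets
\begin{equation}
Z,\quad Z\cup a,\quad Z\cup z,\quad Z\cup\{a,z\}  \label{four}
\end{equation}
lies in $\F\triangle\G$, since otherwise $P\subseteq Z\subseteq Z\cup z$ would
violate $(G2)$.

\medskip
\textit{Step 1: a random set with an active lock.} Choose $j\in[N]$ uniformly
and put $W=W_j$. Choose $Y$ uniformly among the subsets of $E$ that contain
$x$, do not contain $z$, include no $T_r$, and satisfy $|A(Y)\cap W|=k$. Below,
$\Pr$ and $\Ex$ refer to this experiment with the groups fixed. Averaging over
the groups is mentioned explicitly.

The first three conditions on $Y$ hold for a fraction
$\frac14(1-2^{-\ell})^w\ge\frac1{16}$ of all sets. By (\ref{mass}),
\begin{equation}
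\text{each pair $(j,Y)$ has probability at most }
\frac{16}{N\lambda_02^n}=O(2^{-n}).  \label{point}
\end{equation}
Put
\[
K=\{i\in W:e_i\in Y\},\qquad H=\{i\in W:y_i\in Y\}.
\]
The set $K\cap H$ is a uniform $k$-subset of $W$. Every other index of $W$ lies
in $K$ only, in $H$ only, or in neither, independently and with equal
probabilities. So each of $|K|$ and $|H|$ is distributed as
$k+\mathrm{Bin}(99s,1/3)$, with mean $62s$ and variance $22s$.

Call $(j,Y)$ \textit{regular} if

$(a)$ $\alpha\le|A(Y)-W|\le m/3$, $\ |B(Y)-W|\ge\beta$, and $|K|\le63s$;

$(b)$ for every group other than the $j$-th, the lock is inactive on $A(Y)$ and
all clauses meet $B(Y)-W$.

\noindent By Chebyshev's inequality, $(a)$ fails with probability at most
$2\cdot250/999^2+o(1)<0.001$. The other groups are independent of $W$ and $Y$.
So, by Lemma \ref{est}$(i)$, the quantity $\zeta_1=\Pr[(j,Y)\text{ is not
regular}]$ has average at most $0.001+10N\lambda\le0.011$ over the groups.

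If $(j,Y)$ is regular, then $Y\in\F$. Indeed, follow the stages (\ref{stages}).
The first adds all elements of $Y$ except $x$ and the $y_i$. The second adds
the $y_i$ with $i\in A(Y)$. At this point $x$ is unavailable, because
$|A(Y)|\le m/3+w<\beta$. The third adds the remaining $y_i\in Y$ with
$i\notin W$. Now $|B(Y^3)\cap W|=k<\theta$, so the $j$-th group does not veto
$B(Y^3)$, and by $(b)$ no other group does. Hence the fourth stage adds $x$, and
the fifth adds the rest of $Y$.

In a regular pair, $Y$ determines $j$ as the index of the only active lock.
Thus (\ref{point}) gives
\begin{equation}
\Pr[(j,Y)\text{ is regular and }Y\notin\G]=O(\varepsilon).  \label{lost}
\end{equation}

\medskip
\textit{Step 2: a search in $\G$.} Fix a linear order of $E$ and start with
$P=\emptyset$. If $x\in\Gamma(P)$, the search stops and \textit{succeeds}.
Otherwise it \textit{examines} the first element of $\Gamma(P)$ not examined
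before, adds it to $P$ if it belongs to $Y$, and repeats. If there is no such
element, the search fails. At all times $P\in\G$, $P\subseteq Y-x$, and no
element of $Y-P$ has been examined. By $(G1)$ the search succeeds whenever
$Y\in\G$.

Let $R(Y)$ be the set of $i\in W-K$ for which $y_i$ is examined. Suppose that
$(j,Y)$ is regular and $i=W(r)\in R(Y)$, and put
\[
Z_r=(Y-\{x,y_i\})\cup T_r.
\]
Since $e_i\notin Y$, we have $A(Z_r)=A(Z_r\cup y_i)=A(Y)$. For each of these
two sets, rule $(R3)$ makes all of $y_1,\dots,y_m$ except $y_i$ available after
two stages, and never makes $y_i$ available. So $(Z_r,y_i)$ is a barrier, and
$\G$ crosses it, because $y_i$ was examined.

Any of the four sets (\ref{four}) of this barrier determines $r$, as the index
of the only $T_r$ it includes, and $j$, as the index of the only active lock.
It then determines $Y$ up to $2^{\ell+1}\le4w$ possibilities. By (\ref{point}),
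\[
\Ex\bigl[\,|R(Y)|\cdot\one_{\mathrm{regular}}\bigr]=O(\varepsilon w).
\]
Let $\mathcal S$ be the event that the search succeeds, $|K|\le63s$, and
$|R(Y)|\le s/100$. Markov's inequality and (\ref{lost}) give
\begin{equation}
\Pr[\mathcal S]\ge1-\zeta_1-O(\varepsilon).  \label{success}
\end{equation}

\medskip
\textit{Step 3: the search does not notice whether $H$ misses a clause.} Call
$h=|H|$ \textit{typical} if $|h-62s|\le100\sqrt s$. Let $\omega_0$ be the
indicator of this event; by Chebyshev's inequality $\Ex\omega_0\ge0.997$. A
uniform $d$-subset of $W$ is disjoint from $H$ with probability
\[
p_h=\binom{w-d}{h}\Big/\binom wh.
\]
Since $62s=(w-d)/2$, Stirling's formula and (\ref{needle}) give, for typical
$h$,
\begin{equation}
\binom{w-d}h=\Omega\Bigl(\frac{2^{w-d}}{\sqrt s}\Bigr),\quad
p_h=\Omega(2^{-d}),\quad h\ge\theta,\quad Mp_h\le e^{-s/32}.  \label{typ}
\end{equation}
Let $\nu$ be the number of clauses of the $j$-th group that are disjoint from
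$H$. Define the weight $\omega=\nu/(Mp_h)$ if $h$ is typical, and $\omega=0$
otherwise. For fixed $W$ and $Y$, the average of $\omega$ over the clauses of
this group is $\omega_0$.

For $R\subseteq W-K$, let $\Delta_R$ be the average of $\omega-\omega_0$ over
all ways of choosing which of the elements $y_i$, $i\in W-K-R$, belong to $Y$,
the rest of $Y$ being fixed. These choices are equally likely in our
experiment, since they do not affect $A(Y)$. If $R(Y)=R$, they do not affect
the search either. Splitting $\mathcal S$ according to the value of $R(Y)$, we
obtain
\begin{equation}
\bigl|\Ex[\one_{\mathcal S}(\omega-\omega_0)]\bigr|\le\zeta_2:=
\Ex\Bigl[\one_{|K|\le63s}\sum_{R\subseteq W-K,\ |R|\le s/100}|\Delta_R|\Bigr].
\label{fool}
\end{equation}
Note that $\zeta_2$ does not depend on $\G$.

To bound its average, fix $j,W,Y$ and $R$ with $t=|K\cup R|\le64s$, and let the
clauses $D_1,\dots,D_M$ of the $j$-th group vary. Then $\Delta_R$ is the
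deviation of $\frac1M\sum_l\xi(D_l)$ from its mean, where $\xi(D)$ is the
average of $\omega_0\one_{D\cap H=\emptyset}/p_h$ over the same choices (the
terms with $\omega_0=0$ being zero). By (\ref{typ}),
\[
0\le\xi(D)\le O(2^d)\prod_{i\in D}\varphi_i,\qquad
\varphi_i=\begin{cases}
0,&i\in(K\cup R)\cap H,\\
1,&i\in(K\cup R)-H,\\
1/2,&i\in W-K-R.
\end{cases}
\]
We have $\sum_{i\in W}\varphi_i^2\le(t-k)+(w-t)/4\le51s$. By Maclaurin's
inequality, the average of $\prod_{i\in D}\varphi_i^2$ over the $d$-subsets of
$W$ is at most $(51/128)^d$. The clauses are independent, so by (\ref{lambda})
the average of $\Delta_R^2$ is at most
\[
\frac{O(4^d)}M\Bigl(\frac{51}{128}\Bigr)^d
\le O(s)\Bigl(\frac{51}{64}\Bigr)^{4s}e^{3s/8}\le e^{-s/2}.
\]
There are at most $(12800e)^{s/100}\le e^{s/8}$ sets $R$ in (\ref{fool}). Hence
the average of $\zeta_2$ over the groups is at most $e^{s/8}e^{-s/4}=o(1)$.

\medskip
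\textit{Step 4: barriers for $x$.} We extend the experiment by adding keys to
$Y$. Draw $g$ from $\mathrm{Bin}(h,1/2)$. If $g>k$, choose uniformly a set $K'$
of size $g$ with $K\cap H\subseteq K'\subseteq H$, and put
\[
Z=(Y-x)\cup\{e_i:i\in K'\}.
\]
Call the outcome \textit{clean} if $(j,Y)$ is regular, $h$ is typical, $g>k$,
and $\nu=1$. Let $\zeta_3=\Ex[\omega\cdot\one_{\mathrm{not\ clean}}]$.

Regularity and the event $g>k$ do not depend on the clauses of the $j$-th
group, and for typical $h$ the event $g\le k$ has probability $o(1)$. Averaging
over these clauses first, we see that failures of these two conditions
contribute at most $0.011+o(1)$ to the average of $\zeta_3$. If $h$ is not
typical or $\nu=0$, then $\omega=0$. For typical $h$ we have
$\omega\one_{\nu\ge2}\le\nu(\nu-1)/(Mp_h)$, whose average is at most
$Mp_h=o(1)$. So the average of $\zeta_3$ is at most $0.011+o(1)$.

For a clean outcome, $(Z,x)$ is a barrier. Indeed, $A(Z)=A(Y)\cup K'$, so no
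lock is active on $A(Z)$, and $Z^3=Z$. In the process (\ref{stages}) for
$Z\cup x$, the first three stages do not add $x$, because $|A(Z)|<\beta$. The
process then stays at $Z$: the $j$-th group vetoes $B(Z)=B(Y)$, since $\nu=1$
and $h\ge\theta$. If $\mathcal S$ also occurs, then $\G$ crosses this barrier,
because the search ends with $P\subseteq Y-x\subseteq Z$.

We claim that for every fixed set $X$
\begin{equation}
\Ex[\omega\cdot\one_{\mathrm{clean}}\cdot\one_{Z=X}]=O(2^{-n}).  \label{spread}
\end{equation}
If a clean outcome gives $Z=X$, then $X$ determines $j$, as the only group with
a clause disjoint from $B(X)$. So it determines $H$ as well. Given $j$, this
value of $H$ has probability $O(1/\sqrt s)/\binom wh$. Given $H$, the set
$K\cap H$ is a uniform $k$-subset of $H$. Hence $K'$ takes each of its possible
values with probability $2^{-h}$. Independently, $K-H$ is a uniform subset of
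$W-H$. Thus the keys of $Z$ indexed by $W$ agree with those of $X$ with
probability at most $2^{-w}$. The other $n-2w$ elements agree, independently,
with probability at most $16\cdot2^{2w-n}$. As $\omega=1/(Mp_h)$, the left side
of (\ref{spread}) is
\[
O\Bigl(\frac{2^{w-n}}{N\sqrt s\binom whMp_h}\Bigr)
=O\Bigl(\frac{2^{w-n}}{NM\sqrt s\binom{w-d}h}\Bigr)=O(2^{-n}),
\]
by (\ref{mass}) and (\ref{typ}). This proves the claim.

Each of the four sets (\ref{four}) of the barrier $(Z,x)$ determines $Z$.
Therefore (\ref{spread}) gives
\begin{equation}
\Ex[\omega\cdot\one_{\mathcal S}]\le\zeta_3+O(\varepsilon).  \label{cost}
\end{equation}

Combining (\ref{success}), (\ref{fool}) and (\ref{cost}), we get
\[
1-\zeta_1-O(\varepsilon)\le\Pr[\mathcal S]\le0.003+\Ex[\omega_0\one_{\mathcal S}]
\le0.003+\zeta_2+\zeta_3+O(\varepsilon).
\]
The number $\zeta=0.003+\zeta_1+\zeta_2+\zeta_3$ depends on the groups but not
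on $\G$, and its average is less than $0.05$. So $\zeta\le1/2$ with probability
at least $0.9$. In this case $\varepsilon$ is at least a positive absolute
constant for every interval greedoid $\G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let the algorithm make at most $q$ queries. The function $\pi^+$ is monotone
and $E\in\F(\pi^+)$, so it is accepted with probability at least $2/3$. By
Lemma \ref{far}, $\pi^-$ is accepted with probability at most $1/3+1/10$. Lemma
\ref{hide} now gives $4n^2q^2\gamma\ge1/5$. Thus
$q\ge e^{s/600}/(5n)=2^{\Omega(\sqrt n)}$.
\end{proof}

The next theorem shows that the exponent $\sqrt n$ is optimal up to a
logarithmic factor. Its proof follows a standard route: the learning argument
of Bshouty and Tamon \cite{BT} for monotone functions, an edge count known for
union-closed families \cite{Kar}, and the passage from learning to testing
\cite{GGR}.

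\begin{theorem}
\label{upper}For $n\ge2$ and $0<\varepsilon<1$, every class $\mathcal C$ of
interval greedoids on $E$ has an $\varepsilon$-tester that queries
$n^{O(\sqrt n/\varepsilon)}$ independent uniformly random sets. (Its running
time is not restricted.)
\end{theorem}

\begin{proof}
Let $\F$ be an interval greedoid. We first recall why two feasible subsets
$X,Y$ of a feasible set $Z$ have a feasible union. If $Y\not\subseteq X$,
accessibility gives a feasible $P\subseteq X$ with a continuation $a\in Y-X$.
By $(G1)$ we can extend $X$ to $Z$ one element at a time. If $Z'$ is the set
reached just before $a$ is added, then $(G2)$ for $P\subseteq X\subseteq Z'$
gives $X\cup a\in\F$. Repeating this, we reach $X\cup Y$.

For a set system, let $e^+$ count the pairs $(X,X\cup a)$ in which only the
larger set is feasible, and $e^-$ those in which only the smaller is. The
difference $e^+-e^-$ is the sum of $2|X|-n$ over the feasible sets, so
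$|e^+-e^-|\le\sqrt n\,2^n$. Let $\mathcal D$ consist of all subsets of members
of $\F$. Then $e^+(\mathcal D)=0$, whence $e^-(\mathcal D)\le\sqrt n\,2^n$. By
the previous paragraph, a set in $\mathcal D-\F$ has at most one feasible
subset with one element fewer. Thus $e^-(\F)\le e^-(\mathcal D)+2^n$, and
$e^+(\F)+e^-(\F)\le5\sqrt n\,2^n$.

So the $\pm1$-valued indicator of $\F$ has total influence at most $10\sqrt n$,
and its Fourier weight above degree $t=100\sqrt n/\varepsilon$ is at most
$\varepsilon/10$. For every Boolean function with this property, the low-degree
algorithm \cite{LMN} uses $\mathrm{poly}(n^t,1/\varepsilon)$ uniform samples and
returns, with probability at least $0.9$, a hypothesis within distance
$\varepsilon/5$.

The tester runs this algorithm on its input. It accepts if the hypothesis is
within $\varepsilon/5$ of a member of $\mathcal C$ and disagrees with the input
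on at most an $\varepsilon/2$ fraction of $O(\varepsilon^{-2})$ new samples. A
member of $\mathcal C$ is accepted with probability at least $2/3$. If the
input is $\varepsilon$-far from $\mathcal C$ and the first condition holds,
then the hypothesis is at distance at least $4\varepsilon/5$ from the input,
and the second condition fails with probability at least $2/3$.
\end{proof}

Together the two theorems cover all the classes defined in the introduction.

\begin{corollary}
Fix $0<\varepsilon\le\varepsilon_0$. For each of the classes of antimatroids,
truncated antimatroids, interval greedoids and convex geometries on $n$
elements, the least number of queries made by an $\varepsilon$-tester lies
between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n/\varepsilon)}$.
\end{corollary}

\begin{proof}
Theorems \ref{main} and \ref{upper} apply to every class of interval greedoids
that contains all antimatroids in which $E$ is feasible. This covers the first
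three classes, and also the class of these antimatroids itself. Taking
complements of the feasible sets maps the latter class onto the convex
geometries, and preserves distances and the number of queries.
\end{proof}

\section{Conclusions}

We have shown that, for small constant distance, testing whether a set system
is an antimatroid requires $2^{\Omega(\sqrt n)}$ queries, and that
$2^{O(\sqrt n\log n)}$ queries suffice. The same bounds hold for convex
geometries, for interval greedoids, and for truncated antimatroids, the class
on which the duality between quasi-concave functions and monotone linkage
functions was established. The lower bound persists when a generating linkage
function is supplied.

It remains to close the logarithmic gap in the exponent and to find the
dependence on $\varepsilon$. Another direction is to treat matroids and general
greedoids. Our lower bound applies to neither class: the first does not contain
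our antimatroids, and the second lacks the interval property used in Lemma
\ref{far}.

\end{document}
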